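# A SHARP THRESHOLD FOR SIMULTANEOUS GREEDY PURSUIT ON SPIKES AND SINES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Simultaneous Orthogonal Matching Pursuit (S-OMP) searches for a set of $T$ atoms shared by several signals. For the dictionary of spikes and sines in dimension $d$, its coherence guarantee stops at $T\approx\sqrt d/2$. Yet the first experiments with the algorithm recovered most of the atoms when $T$ was about $0.7d$. We ask what proportion of the dimension it can reach when signals are plentiful, and what makes it fail.

Suppose that the atoms are random, that their coefficients are Gaussian with continuously distributed variances, and that the number of signals is at least some fixed fraction of $d$, however small. We prove that S-OMP recovers every atom whenever $T/d$ stays below $0.8603\ldots$, and that this constant is optimal. Above it, the algorithm can exhaust the correct spikes and then prefer false spikes to correct sines.

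## 1. INTRODUCTION

Signals in this paper are vectors in $\mathbb C^d$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the spectral norm, and $\circ$ denotes the entrywise product of matrices. An event holds *with high probability* (w.h.p.) if its probability tends to one as $d\to\infty$.

Our dictionary is $\Phi=[\,I\ \ F\,]$, where $F_{x\xi}=d^{-1/2}e^{2\pi \mathrm i x\xi/d}$. Its atoms $\varphi_\omega$ form two *families*, the spikes $\Omega_1$ and the sines $\Omega_2$.

Tropp, Gilbert and Strauss [1] introduced S-OMP and tested it on this dictionary. With $d=128$ and two Gaussian combinations of a common *core set* of atoms, they recovered most of a core set of size 90. Their theorem covers size five. We determine where exact recovery ends when there are many signals.

Fix $\alpha_1,\alpha_2>0$ with $\tau=\alpha_1+\alpha_2<1$. Each atom of $\Omega_i$ joins the core set $\Lambda$ independently with probability $\alpha_i$, so $T=|\Lambda|\approx\tau d$. Each core atom in $\Omega_i$ draws an independent *power* $p_\omega$ from a law $\nu_i$, and all other atoms have power zero. We call $\nu_i$ *admissible* if it has a bounded density and its support is a compact interval in $(0,\infty)$. The $K$ input signals are the columns of

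$$S=\Phi\,\Sigma^{1/2}X,\qquad \Sigma=\operatorname{diag}(p_\omega),$$

where $X$ is a $2d\times K$ matrix of independent standard complex Gaussians. We assume throughout that $K\ge\kappa d$ for an arbitrary fixed $\kappa>0$.

Here is the result for equally represented families. Corollary 7 treats all pairs $(\alpha_1,\alpha_2)$.

**Theorem 1** *Let $\alpha_1=\alpha_2=\tau/2$, and let $\tau_*=0.8603\ldots$ be the real root of $\tau^3-4\tau^2+12\tau-8$. Run S-OMP for $T$ steps.*

*(a) If $\tau<\tau_*$, then for all admissible laws it returns exactly $\Lambda$, w.h.p.*

*(b) If $\tau>\tau_*$, there are admissible laws, supported as close to $1$ as we like, for which it misses a positive fraction of $\Lambda$, w.h.p.*

*(c) For every $\tau<1$, there are admissible laws for which it returns exactly $\Lambda$, w.h.p.*

The threshold has a simple origin. Selecting a spike leaves the other spikes untouched, but it removes part of every sine. When the powers are nearly equal, S-OMP therefore stays in whichever family gets ahead. Once the correct spikes are used up, a false spike has squared score $\alpha=\tau/2$, while a correct sine has $(1-\alpha)^2+\alpha^2(1-\alpha)$. These values cross at $\tau_*$. The work lies in showing that nothing else goes wrong during $T$ adaptive steps.

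The closest results are the average-case analyses of Gribonval, Rauhut, Schnass and Vandergheynst [2] and of Eldar and Rauhut [3], from which we take the Gaussian coefficient model. They allow general dictionaries and arbitrary powers. For S-OMP, however, they need nearly orthogonal core atoms, which here confines $T$ to a small multiple of $d$. They also take a union bound over all subsets of $\Lambda$, which requires $K$ of order $T$. Theorem 1 gives the optimal proportion and allows $K/T$ to be an arbitrarily small constant. In the worst case, S-OMP gains nothing from the rank of $S$ [4]. Subspace methods reach $T\approx d$ when the coefficient matrix has full row rank [5], which requires $K\ge T$.

Section 2 describes the algorithm and a deterministic prediction for its scores. Section 3 shows that the prediction holds at every step and deduces Theorem 1. Section 4 proves the random matrix estimates. Section 5 returns to the experiment in [1] and states what remains open.

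## 2. THE ALGORITHM

Let $Q_\Gamma$ be the orthogonal projector onto the orthogonal complement of the atoms in $\Gamma$. Define two seminorms,

$$\rho(z)=\frac{2}{\sqrt\pi\,K}\|S^*z\|_1,\qquad \sigma(z)=\|\Sigma^{1/2}\Phi^*z\|.$$

Given the powers, $\mathbb E\rho(z)=\sigma(z)$. In this notation the method of [1] reads as follows.

**Algorithm 2 (S-OMP)**

INPUT: *The matrix $S$ and the number $T$.*

OUTPUT: *A set $\Gamma_T$ of atoms and the residual $Q_{\Gamma_T}S$.*

PROCEDURE: *Start from $\Gamma_0=\emptyset$. For $t=0,\dots,T-1$:*

1. *Give each atom $\omega\notin\Gamma_t$ the score $\rho(Q_{\Gamma_t}\varphi_\omega)$.*
2. *Add an atom $\lambda_{t+1}$ of highest score to $\Gamma_t$ to form $\Gamma_{t+1}$.*

As in [6], we first study the *restricted run*, in which Step 2 may select only core atoms. S-OMP agrees with it until an atom outside $\Lambda$ attains the highest score.

It is convenient to generate the model from independent uniform *labels* $u_\omega\in[0,1]$, with $p_\omega=p_i(u_\omega)$ on $\Omega_i$. The function $p_i$ vanishes beyond $\alpha_i$. By admissibility, we can take it to be positive and continuous on $[0,\alpha_i]$, with

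$$p_i(u)-p_i(v)\ge\eta\,(v-u)\qquad(0\le u\le v\le\alpha_i) \tag{1}$$

for some $\eta>0$. For $a$ in the rectangle $\mathcal R=[0,\alpha_1]\times[0,\alpha_2]$, let $\Gamma(a)$ consist of the atoms of each $\Omega_i$ with label at most $a_i$. The *window of radius $\varepsilon$* at $a$ consists of those with $|u_\omega-a_i|\le\varepsilon$. Write $i'$ for the family other than $i$, and set

$$r=1-a_1-a_2,\qquad q_i=\frac r{1-a_i},\qquad m_i=\frac1{1-a_i}\int_{a_i}^1p_i(u)\,du .$$

The predicted squared score of an unselected atom of power $p$ in $\Omega_i$ is

$$V_i(p;a)=q_i^2\,(p+y_i),\qquad y_i=\frac{a_{i'}m_i+(1-a_i)\,m_{i'}}{r}. \tag{2}$$

Constants $C$, and those in $O(\cdot)$, depend only on $\alpha_i,\nu_i,\kappa$ unless we say otherwise. Random $o(\cdot)$ terms are understood in probability.

## 3. PROOF OF CORRECTNESS

**Theorem 3** *Fix admissible laws and $\delta>0$. W.h.p., at every time $t\le T$ of the restricted run there is a point $a\in\mathcal R$ such that $\Gamma_t\triangle\Gamma(a)$ lies in the window of radius $\delta$ at $a$, and*

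$$\bigl|\rho(Q_{\Gamma_t}\varphi_\omega)^2-V_i(p_\omega;a)\bigr|\le\delta\qquad\text{for all }\omega\in\Omega_i\setminus\Gamma_t,\quad i=1,2 .$$

Thus each family is selected nearly in order of power, and all the scores depend on just two numbers. The difficulty is feedback. Selecting $hd$ atoms out of order changes the scores by order $h$, which might produce still more disorder. We will show that the leading change is essentially common to almost all atoms of a family, so it does not disturb their order.

We need three lemmas. Fix $a\in\mathcal R$ and put $s_i=a_i/(1-a_i)$. For any set $\Gamma$, let $D_\Gamma$ be diagonal, with entries $1$ on $\Gamma$ and $-s_i$ on $\Omega_i\setminus\Gamma$. Let $Y$ be diagonal, with entries $y_i$ on $\Omega_i$. Define

$$H=\Phi^*\Phi-I=\begin{bmatrix}0&F\\F^*&0\end{bmatrix},\qquad G_\Gamma=(H+D_\Gamma)^{-1},$$

$$B_\Gamma=\Sigma(I-D_\Gamma)^2+D_\Gamma^2Y-HYH .$$

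Note that $H^2=I$, and that $HYH$ is diagonal with entries $y_{i'}$ on $\Omega_i$.

**Lemma 4** *If $G_\Gamma$ exists and $\omega\in\Omega_i\setminus\Gamma$, then*

$$Q_\Gamma\varphi_\omega=q_i\,\Phi\, G_\Gamma\mathbf e_\omega, \tag{3}$$

$$\frac{\sigma(Q_\Gamma\varphi_\omega)^2}{q_i^2}=p_\omega+y_i+2\bigl((1+s_i)p_\omega+s_iy_i\bigr)(G_\Gamma)_{\omega\omega}+(G_\Gamma B_\Gamma G_\Gamma)_{\omega\omega}. \tag{4}$$

**Proof.** Drop the subscript $\Gamma$, and let $c=G\mathbf e_\omega$. The vector

$$\Phi^*\Phi c=\mathbf e_\omega+(I-D)c \tag{5}$$

vanishes on $\Gamma$, so $\Phi c$ is orthogonal to those atoms. Split $\Phi c=v_1+v_2$ by family. Modulo the span of the atoms in $\Gamma$, the two blocks of $(H+D)c=\mathbf e_\omega$ say that $v_{i'}-s_iv_i\equiv\varphi_\omega$ and $v_i\equiv s_{i'}v_{i'}$. Hence

$$\Phi c\equiv\frac{1+s_{i'}}{1-s_1s_2}\,\varphi_\omega=\frac{\varphi_\omega}{q_i},$$

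which proves (3). By (5), the left side of (4) equals

$$p_\omega+2(1+s_i)p_\omega G_{\omega\omega}+\bigl(G\Sigma(I-D)^2G\bigr)_{\omega\omega}.$$

Expand $(H+D)Y(H+D)$ and multiply on both sides by $G$ to obtain

$$Y=G(HYH-D^2Y)G+YDG+GDY.$$

Therefore $G\Sigma(I-D)^2G=Y-YDG-GDY+GBG$, and (4) follows. □

From now on, $D,B,G$ refer to $\Gamma=\Gamma(a)$, and $M=GBG$. The diagonal entries of $D$ on $\Omega_i$ have mean zero and variance $s_i$. Those of $B$ have mean $m_i/(1-a_i)+s_iy_i-y_{i'}$, which is zero by (2). This centering drives the next lemma, proved in Section 4.

**Lemma 5** *For each $\gamma>0$ there is an $\varepsilon(\gamma)>0$, independent of $a$, such that the following hold w.h.p. for each fixed $a\in\mathcal R$.*

*(i) $G$ exists, and $\|G\|,\|M\|\le C$.*

*(ii) Every column of $G$ or $M$, restricted to any set of at most $\varepsilon(\gamma)d$ coordinates, has norm at most $\gamma$. In particular, the entries are uniformly $o(1)$.*

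*(iii) The principal submatrices of $G$ and $M$ on the window of radius $\varepsilon(\gamma)$ have norm at most $\gamma$.*

*(iv) Each of $\overline G\circ G$, $\overline G\circ M$, $\overline M\circ M$ is within $o(1)$, in spectral norm, of a matrix that is constant on each block $\Omega_i\times\Omega_j$.*

Call a vector $z$ *accurate* if $|\rho(z)-\sigma(z)|\le d^{-1/4}$.

**Lemma 6** *The following hold w.h.p.*

*(i) $\rho(z)\le C\|z\|$ for all $z$.*

*(ii) For every $\Gamma$, all but $o(d)$ columns of $Q_\Gamma\Phi$ are accurate. For every ordering of $\Lambda$, all but $o(d)$ of the unnormalized Gram–Schmidt vectors are accurate.*

*(iii) Any given $O(d)$ bounded vectors that depend only on the labels are all accurate.*

**Proof.** Part (i) follows from $\|X\|\le C\sqrt K$. Next, condition on the labels and fix a matrix $Z$ with at most $2d$ columns and bounded norm. The quantity

$$\Bigl(\sum_{z\text{ a column of }Z}(\rho(z)-\sigma(z))^2\Bigr)^{1/2}$$

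is a $CK^{-1/2}$-Lipschitz function of $X$, with mean at most $C\sqrt{d/K}$. There are $e^{O(d\log d)}$ matrices $Z$ in (ii). By Gaussian concentration and a union bound, the sum of squares is $O(\log d)$ for all of them. Each therefore has $O(\sqrt d\log d)$ inaccurate columns. For (iii), a single bounded vector is inaccurate with probability at most $2e^{-c\sqrt d}$, for some $c>0$. □

**Proof of Theorem 3.** Choose positive constants in the following order: a small $\gamma$; then $\varepsilon\le\min\{\varepsilon(\gamma),\delta\}$; then $\gamma'$ much smaller than $\varepsilon$; and finally a small $h\le\min\{\varepsilon/2,\varepsilon(\gamma')/7\}$.

Cut each interval $[0,\alpha_i]$ into *cells* with lengths between $h/2$ and $h$. The endpoints form a finite grid in $\mathcal R$. We assume the conclusions of Lemma 5 at every grid point, and those of Lemma 6, with (iii) applied to the vectors $q_i\Phi G\mathbf e_\omega$. We also assume that every interval of length $\ell$ contains $\ell d+o(d)$ labels of each family. The rest of the argument is deterministic.

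*Perturbation.* For a time $t$ and a grid point $a$, write

$$\Gamma=\Gamma_t,\qquad\Delta=\Gamma\triangle\Gamma(a),\qquad D'=D_\Gamma-D,\qquad B'=B_\Gamma-B.$$

The matrices $D'$ and $B'$ are bounded, diagonal and supported on $\Delta$. Let $g$ and $g'$ be the restrictions of $G\mathbf e_\omega$ and $M\mathbf e_\omega$ to $\Delta$.

Suppose that $\Delta$ lies in the window of radius $\varepsilon$. By Lemma 5(iii) and the Woodbury identity, $G_\Gamma$ exists and

$$G_\Gamma\mathbf e_\omega=G\mathbf e_\omega-G\Theta g,\qquad\Theta=D'(I+G_{\Delta\Delta}D')^{-1}=D'+O(\gamma). \tag{6}$$

Since $\|G_{\Delta\Delta}\|,\|M_{\Delta\Delta}\|\le\gamma$, substitution gives

$$\begin{aligned}(G_\Gamma)_{\omega\omega}&=G_{\omega\omega}-g^*D'g+O(\gamma\|g\|^2),\\ (G_\Gamma B_\Gamma G_\Gamma)_{\omega\omega}&=M_{\omega\omega}-2\operatorname{Re}g^*D'g'+g^*B'g+O(\gamma\|g\|^2+\gamma\|g'\|^2).\end{aligned} \tag{7}$$

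*Typical atoms.* With no assumption on $\Delta$, consider the five quantities

$$\|g\|^2,\quad\|g'\|^2,\quad g^*D'g,\quad g^*B'g,\quad g^*D'g'.$$

Their averages over $\omega$ in either family are $O(|\Delta|/d)$, by Lemma 5(i). Call $\omega$ *typical* if each quantity is within $\gamma h$ of its family average, for every time and every grid point.

All but $o(d)$ atoms are typical. Indeed, each quantity has the form $\sum_{j\in\Delta}c_jA_{j\omega}$, where $A$ is a matrix from Lemma 5(iv) and the $c_j$ are bounded and independent of $t$. At any one time, the deviations from the averages therefore have squared sum $o(d)$. So only $o(d)$ of them exceed $\gamma h/2$. Apply this at a bounded number of evenly spaced times. If the spacing is a small enough multiple of $d$, Lemma 5(ii) shows that no quantity, and hence no average, moves by more than $\gamma h/4$ in between.

Call a selection *exceptional* if $\lambda_{t+1}$ is atypical or $Q_{\Gamma_t}\varphi_{\lambda_{t+1}}$ is inaccurate. By Lemma 6(ii), the entire run has $o(d)$ exceptional selections.

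*Induction.* A cell is *open* if it contains more than $h^2d$ unselected atoms. Let $a_i(t)$ be the left endpoint of the first open cell of family $i$, or $\alpha_i$ if there is none. It is nondecreasing in $t$. We prove two statements about each selection $\lambda=\lambda_{t+1}\in\Omega_i$:

* **(I)** $u_\lambda\le u_\omega+\varepsilon/2$ for every unselected core atom $\omega\in\Omega_i$.
* **(II)** $u_\lambda\le a_i(t)+2h$, unless the selection is exceptional.

Assume both for the first $t$ selections, and take $a=a(t)$. There are at most $2/h$ cells, so $|\Gamma(a)\setminus\Gamma|\le2hd$. By (II), $|\Gamma\setminus\Gamma(a)|\le4hd+o(d)$. Thus $|\Delta|\le7hd$.

If $a_i<\alpha_i$, some unselected core atom has label at most $a_i+h$. If $a_i>0$, the preceding cell is not open, so some selected atom has label at least $a_i-h$. Together with (I), these facts place $\Delta$ in the window of radius $\varepsilon$. Hence (6) and (7) apply.

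For every $\omega\in\Omega_i\setminus\Gamma$, Lemma 5(ii) gives $\|g\|,\|g'\|\le\gamma'$. By (3) and (6), $Q_\Gamma\varphi_\omega$ is within $O(\gamma')$ of the accurate vector $q_i\Phi G\mathbf e_\omega$. Both $\rho$ and $\sigma$ are $C$-Lipschitz, so (4) and (7) yield

$$\rho(Q_\Gamma\varphi_\omega)^2=\sigma(Q_\Gamma\varphi_\omega)^2+O(\gamma')=V_i(p_\omega;a)+O(\gamma'). \tag{8}$$

The next selection $\lambda$ therefore satisfies $p_\omega-p_\lambda\le C\gamma'$ for every unselected core atom $\omega$ of its family. By (1) and the choice of $\gamma'$, statement (I) holds.

For typical $\omega\in\Omega_i\setminus\Gamma$ we have $\|g\|^2+\|g'\|^2\le Ch$. Now (4) and (7) give the finer estimate

$$\sigma(Q_\Gamma\varphi_\omega)^2/q_i^2=(1+\ell)\,p_\omega+y_i+\ell'+O(\gamma h), \tag{9}$$

where $\ell,\ell'=O(h)$ are the same throughout the family.

Suppose that the selection $\lambda\in\Omega_i$ is not exceptional. If $a_i=\alpha_i$, then (II) is trivial. Otherwise, the first open cell contains a typical unselected atom $\omega$ for which $Q_\Gamma\varphi_\omega$ is accurate. Since $\lambda$ scores at least as high as $\omega$, (9) implies $p_\omega-p_\lambda\le C\gamma h$. By (1) and the choice of $\gamma$,

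$$u_\lambda\le u_\omega+C\gamma h\le a_i+2h .$$

This proves (II) and closes the induction. The theorem follows from (8) and the location of $\Delta$. □

**Corollary 7** *Let $\psi(\alpha)=(1-\alpha)^2/(1-\alpha+\alpha^2)$, and let the laws be admissible.*

*(a) If $\alpha_2<\psi(\alpha_1)$ and $\alpha_1<\psi(\alpha_2)$, then S-OMP returns $\Lambda$, w.h.p.*

*(b) Suppose that $\alpha_2>\psi(\alpha_1)$, and fix $p_*>(1-\alpha_2)/(1-\alpha_1)$. There are $\zeta,c>0$ with the following property. If the spike powers are within $\zeta$ of $p_*$ and the sine powers are within $\zeta$ of $1$, then w.h.p. S-OMP selects at least $cd$ false spikes before it selects any sine. The same holds with the families exchanged.*

*(c) If $p_i(u)=e^{-\beta u}$ on $[0,\alpha_i]$, with $\beta>(1-\tau)^{-2}$, then S-OMP returns $\Lambda$, w.h.p.*

**Proof.** Apply Theorem 3 with $\delta$ small. While a family has an unselected core atom, that atom outscores all false atoms of the family, because $q_i^2p_\omega$ is bounded below.

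It remains to consider times at which one family, say the spikes, is exhausted. Then $a_1\ge\alpha_1-2\delta$, and the strongest remaining core sine has label within $2\delta$ of $a_2$. By uniform continuity, it suffices to have

$$V_2\bigl(p_2(b);(\alpha_1,b)\bigr)>V_1\bigl(0;(\alpha_1,b)\bigr)\qquad\text{for all }b\in[0,\alpha_2].$$

By (2), this inequality is equivalent to

$$\frac{\int_b^{\alpha_2}p_2(u)\,du}{p_2(b)\,(1-\alpha_1-b)}\left(\frac{1-b}{1-\alpha_1}-\frac{\alpha_1}{1-b}\right)<1. \tag{10}$$

The first factor is at most $(\alpha_2-b)/(1-\alpha_1-b)$. Both this bound and the second factor decrease in $b$. The left side is therefore at most their product at $b=0$, which is $\alpha_2/\psi(\alpha_1)$. This proves (a). In case (c), the left side is at most $\beta^{-1}(1-\tau)^{-2}<1$.

For (b), consider a time at which only core spikes have been selected, so that $a_2\le2\delta$. Up to $O(\zeta+\delta)$, a core spike has squared score $p_*+\alpha_2$, a false spike has $\alpha_2$, and every sine has at most

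$$(1-a_1)^2+a_1(1-a_1)\alpha_2+p_*(\alpha_1-a_1). \tag{11}$$

This is at most $1+p_*\alpha_1<p_*+\alpha_2$. Hence S-OMP selects all the core spikes first.

At $a_1=\alpha_1$, the value (11) is less than $\alpha_2$ precisely when $\alpha_2>\psi(\alpha_1)$. Every false spike then beats every sine by a fixed margin. Selecting $k$ more spikes leaves the other spike scores unchanged. It moves each projected sine by $\sqrt{k/d}$, so by Lemma 6(i) the margin survives for $k\le cd$. □

Theorem 1 follows because $\tau/2<\psi(\tau/2)$ is equivalent to $\tau<\tau_*$, and because every $p_*>1$ is allowed when $\alpha_1=\alpha_2$.

## 4. RANDOM MATRIX ESTIMATES

We prove Lemma 5 by expanding $G$ and $M$ into *chains*

$$U=HD^{(1)}HD^{(2)}\cdots D^{(n)}H,\qquad n\ge0.$$

Here each $D^{(k)}$ is diagonal. On each family, its entries are a fixed bounded, real, mean-zero function of the labels. Constants may now depend on $n$ and on the bounds for these functions.

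Our moment calculations are of the kind used for random time and frequency masks in [7, 8]. An entry $U_{\omega j}$ is a sum over walks from $\omega$ to $j$ that alternate between the families. Conjugation reverses the walk. By the moment–cumulant formula, the expectation of a product of entries is a sum over partitions of the inner vertices. Only partitions with no singletons, and with each block in one family, contribute. The weight of a partition is a product of joint cumulants.

Glue each block to a point. This produces a graph with $v$ vertices and $e$ directed edges, in which every inner vertex has degree at least four. Let $N$ be the integer matrix of net edge counts from spike vertices to sine vertices. Summing over all assignments of atoms to the vertices gives

$$d^{-e/2}\sum_{x,\xi}e^{2\pi\mathrm i\,x^{\mathsf T}N\xi/d}=d^{\,v-e/2}\;\mathbb P_\xi\{N\xi\equiv0 \bmod d\}. \tag{12}$$

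The probability is one if $N=0$, in which case we call the graph *balanced*. Otherwise it is $O(1/d)$. We *halve* a balanced graph by matching opposite edges and replacing each pair with one undirected edge.

We also use the Bourgain–Tzafriri paving theorem, in the form of [9, Thm. 5]. For each $\gamma\in(0,1)$ there is an integer $m$ with the following property for large $n$. If an $n\times n$ matrix $A$ has unit norm and entries of modulus at most $(\log n)^{-2}$, and $R$ keeps each coordinate independently with probability $1/m$, then $(\mathbb E\|RAR\|^p)^{1/p}\le\gamma$ for $p=2\lceil\log n\rceil$. Consequently $\|RAR\|\le2\gamma$ w.h.p., and this remains true for larger $m$.

**Lemma 8** *Let $U$ and $W$ be chains.*

*(a) W.h.p., $\|(U\mathbf e_\omega)_\Delta\|\le C(|\Delta|/d)^{1/4}+Cd^{-1/12}$ for all $\omega$ and $\Delta$.*

*(b) Given $\gamma>0$, the principal submatrix of $U$ on a fixed window has norm at most $\gamma$ w.h.p., provided the radius is small in terms of $\gamma$, $n$ and the bounds on the $D^{(k)}$.*

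*(c) $U\circ\overline W$ is within $o(1)$ of a blockwise constant matrix in spectral norm.*

**Proof.** (a) Fix $\omega$. In the expansion of $\mathbb E\sum_j|U_{j\omega}|^4$, every vertex has degree at least four, so $v\le e/2$. One vertex is fixed, and the expectation is therefore $O(1/d)$. By Markov's inequality and Cauchy–Schwarz, with probability at least $1/2$ every tail $U'=HD^{(k+1)}\cdots H$ satisfies

$$\|(U'\mathbf e_\omega)_\Delta\|\le C(|\Delta|/d)^{1/4}\quad\text{for all }\Delta .$$

Call such labelings good. By the bounded differences inequality, the actual labeling differs from a good one in at most $d^{2/3}$ places, except with probability $e^{-cd^{1/3}}$.

Telescope the difference between the two versions of $U\mathbf e_\omega$, using the good labeling on the right. Each term restricts a good vector $U'\mathbf e_\omega$ to the changed places, so its norm is $O(d^{-1/12})$. A union bound over $\omega$ proves (a).

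(b) Enlarge the window to a set $J$ defined by one label interval of length $1/m$ in each family. Redraw each label in $J$ uniformly from the complement of its interval. The new labeling is independent of $J$. We can write

$$D^{(k)}=\widetilde D^{(k)}+E^{(k)}+O(1/m),$$

where $\widetilde D^{(k)}$ is a centered function of the new labels and $E^{(k)}$ is bounded, diagonal and supported on $J$. Put $\widetilde U_k=H\widetilde D^{(1)}\cdots\widetilde D^{(k)}H$. Telescoping gives

$$\|U_{JJ}\|\le C\max_{0\le k\le n}\|(\widetilde U_k)_{JJ}\|+C/m .$$

The chains $\widetilde U_k$ are bounded and independent of $J$. By (a), their entries are $O(d^{-1/12})$. Those of very small norm need no argument, and the paving theorem applies to the others after rescaling.

(c) Let $A$ be a block of $U\circ\overline W$ that does not vanish for reasons of parity. Each entry of $A$ involves two opposite walks. If they have equal length, let $w$ be the product of the covariances obtained by gluing them vertex by vertex. Otherwise let $w=0$.

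The expansion of $\mathbb E\operatorname{tr}(AA^*)^2$ has four endpoint vertices, each of degree four. By (12), only balanced graphs in which all degrees equal four survive as $d\to\infty$. Such a graph halves to a cycle through the four endpoints, and each directed edge is used once.

Every walk must cross one arc between consecutive endpoints. It cannot step backward, since it would then repeat a directed edge. The two walks on each arc are thus glued vertex by vertex, and

$$\mathbb E\operatorname{tr}(AA^*)^2\to w^4.$$

In the expansion of $\mathbb E\,\mathbf 1^*A\mathbf 1$, the leading graphs have $v=e/2+1$ and halve to a path. The same reasoning gives $d^{-1}\mathbb E\,\mathbf 1^*A\mathbf 1\to w$.

Let $A_0=(w/d)\mathbf{11}^*$. The Clarkson–McCarthy inequality [10] for the Schatten 4-norm states that

$$\|A-A_0\|_{S_4}^4+\|A+A_0\|_{S_4}^4\le8\bigl(\|A\|_{S_4}^4+\|A_0\|_{S_4}^4\bigr).$$

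The mean of the right side tends to $16w^4$. The mean of $\|A+A_0\|_{S_4}^4$ is at least $|d^{-1}\mathbb E\,\mathbf 1^*(A+A_0)\mathbf 1|^4$, which has the same limit. Hence $\mathbb E\|A-A_0\|^4\to0$. □

To sum the expansion we need a spectral gap for every $\tau<1$. Tropp [11] proved that random spikes and sines are well conditioned for small $\tau$, and he observed the limiting norm numerically. The bound we need follows from the characteristic polynomial method of Bordenave, Chafaï and García-Zelada [12].

**Lemma 9** *There are constants $C$ and $\theta<1$, independent of $a\in\mathcal R$, such that w.h.p. $\|(DH)^n\|\le C\theta^n$ for all $n$.*

**Proof.** Let $D_1,D_2$ be the blocks of $D$. The two blocks of $(DH)^2$ are $D_1FD_2F^*$ and a unitary conjugate of its adjoint. They vanish if $a_1a_2=0$. Otherwise, put

$$L=(s_1s_2)^{-1/2}D_1FD_2F^*.$$

The Hermitian matrices $D_1$ and $FD_2F^*$ are affine functions of two orthogonal projectors. The space therefore splits orthogonally into common irreducible invariant subspaces of dimension at most two [13]. On a two-dimensional one, $s_1^{-1/2}D_1$ and $s_2^{-1/2}FD_2F^*$ both have determinant $-1$, so $L$ has determinant one and real trace. Thus every eigenvalue of $L$ is real or has modulus one.

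A $2\times2$ matrix with bounded norm and spectral radius at most $\theta_0$ has $n$-th power of norm $O(n\theta_0^{n-1})$. Also, $s_1s_2$ stays away from one on $\mathcal R$, because $\tau<1$. It now suffices to show that $L$ has spectral radius at most $1+o(1)$.

*Coefficients.* Write $\det(I-zL)=\sum_kc_kz^k$. By the Cauchy–Binet formula, $c_k$ is a combination of orthonormal monomials in the standardized entries of $D_1$ and $D_2$, with coefficients $\pm|\det F_{IJ}|^2$. Hence

$$\mathbb E|c_k|^2=\sum_{|I|=|J|=k}|\det F_{IJ}|^4 .$$

Let $\mathcal N(J)$ count the triples of permutations of $J$ that satisfy

$$\xi+\pi_1\xi\equiv\pi_2\xi+\pi_3\xi\pmod d\qquad\text{for all }\xi\in J. \tag{13}$$

Expanding the determinants and summing the characters gives $\sum_I|\det F_{IJ}|^4\le d^{-k}\mathcal N(J)$. So $\mathbb E|c_k|^2\le\mathbb E\,\mathcal N(J)/k!$, where $J$ is a uniform random $k$-set.

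Draw the elements of $J$ one at a time. Call an element *bad* if it and the earlier elements satisfy a new relation $\xi+\xi'\equiv\xi''+\xi'''$ whose sides are different unordered pairs. At most $3k^3$ values are bad at each draw. For $k\le d/4$, the probability of $m$ bad elements is thus at most $(4k^4/d)^m$.

Fix such a set and a permutation $\pi_1$. Since $\pi_2$ determines $\pi_3$, we count the choices of $\pi_2$. At most $4m$ of the equations (13) involve a bad element. There are at most $(k+1)^{8m}$ ways to specify these equations and the values of $\pi_2$ in them.

Every other equation forces $\pi_2\xi=\xi$ or $\pi_2\xi=\pi_1\xi$. By injectivity, the second alternative propagates along a cycle of $\pi_1$ until it meets a specified equation. A cycle with no specified equation therefore allows at most two choices. The other cycles break into at most $4m$ arcs, with at most $k+1$ choices each. Since $\sum_{\pi}2^{\#\mathrm{cycles}(\pi)}=(k+1)!$, we obtain

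$$\mathcal N(J)\le(k+1)^{12m}\,(k+1)!.$$

Put $n=2\lceil\log^2d\rceil$. Summing over $m$ shows that, for large $d$,

$$\mathbb E|c_k|^2\le2(k+1)\qquad(k\le n). \tag{14}$$

*Traces.* Fix $k$. The expansion of $\mathbb E|\operatorname{tr}L^k|^2$ involves two closed walks of length $2k$. By (12), its limit is the number of balanced pairings. Each of these halves to one or two cycles.

At each vertex, the two passages either both go straight or both turn back. A cycle with $j\ge1$ turning vertices carries $j$ closed walks, so there are at most two turning vertices in all. The cycle lengths, the turning vertices and the first edge of each walk determine the pairing. Hence, with an absolute constant,

$$\limsup_{d\to\infty}\mathbb E|\operatorname{tr}L^k|^2\le Ck^5. \tag{15}$$

*Conclusion.* By (14), the polynomials $f_d(z)=\sum_{k\le n}c_kz^k$ are tight as analytic functions on the unit disc. Along any subsequence, pass to a further subsequence on which they converge in law jointly with the traces. The limit is $\exp(-\sum_kt_kz^k/k)$, where $\mathbb E|t_k|^2\le Ck^5$ by (15). This series converges almost surely in the disc, so the limit has no zeros there.

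It follows that, for each $\varrho<1$, the maximum of $|f_d'/f_d|$ on $|z|\le\varrho$ is bounded in probability. The coefficient of $z^{n-1}$ in $f_d'/f_d$ is $-\operatorname{tr}L^n$. By Cauchy's estimate, $\varrho^n|\operatorname{tr}L^n|$ is bounded in probability.

Since $n$ is even, every real eigenvalue $\lambda$ satisfies $\lambda^n\le|\operatorname{tr}L^n|+d$. Thus $|\lambda|\le\varrho^{-1}+o(1)$, and $\varrho<1$ was arbitrary. □

**Proof of Lemma 5.** By Lemma 9, the series

$$G=\sum_{n\ge0}(-1)^nH(DH)^n$$

converges geometrically, at a rate independent of $a$. This gives (i). Because $D$ and $B$ are centered, both $G$ and $M=GBG$ are within any prescribed spectral-norm error of finite signed sums of chains. The number, lengths and bounds of these chains do not depend on $a$. Parts (ii) and (iii) follow from Lemma 8(a,b). Part (iv) follows from Lemma 8(c) and Schur's inequality $\|A\circ A'\|\le\|A\|\|A'\|$. □

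## 5. RELATION TO THE EXPERIMENTS

In the experiment of [1], all the coefficients have the same variance. A point mass is not admissible, but the failure above $\tau_*$ also occurs in this fully symmetric case.

**Proposition 10** *Let all core powers equal one, let $\alpha_1=\alpha_2=\tau/2$ with $\tau_*<\tau<1$, and let $K/d^2\to\infty$. Then w.h.p. S-OMP misses a positive fraction of $\Lambda$.*

**Proof.** Gaussian concentration on a net of the unit sphere of $\mathbb C^{2d}$ gives

$$\rho(z)=\bigl(1+O(\sqrt{d/K})\bigr)\,\sigma(z)$$

for all $z$ simultaneously. Let $n_1$ and $n_2$ count the core spikes and sines, and suppose by symmetry that $n_1\le n_2$. By the central limit theorem, $(n_2-n_1)/d$ exceeds any fixed multiple of $\sqrt{d/K}$, w.h.p.

While only core spikes have been selected, $\sigma(Q_\Gamma\varphi_\omega)^2$ equals $1+n_2/d$ for a core spike and $n_2/d$ for a false spike. For a sine it is at most $1+n_1/d$. The algorithm therefore reaches the set $\Gamma((\alpha_1,0))$.

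Lemmas 4–6 do not use (1), so the squared scores at this set are given by (2), up to $o(1)$. The last paragraph of the proof of Corollary 7 now applies. □

The reported proportion $90/128\approx0.70$ lies below $\tau_*$, but our results do not cover that experiment itself. They are asymptotic, and they need $K\ge\kappa d$, whereas [1] uses two signals. Moreover, the proof of recovery allows an arbitrarily narrow spread of powers but not exact equality, because (1) is what keeps the order of selection random. Recovery up to $\tau_*$ with exactly equal powers remains open, as does the behavior for bounded $K$.

## 6. REFERENCES

[1] J. A. Tropp, A. C. Gilbert, and M. J. Strauss, "Simultaneous sparse approximation via greedy pursuit," in *Proc. IEEE ICASSP*, 2005.

[2] R. Gribonval, H. Rauhut, K. Schnass, and P. Vandergheynst, "Atoms of all channels, unite! Average case analysis of multi-channel sparse recovery using greedy algorithms," *J. Fourier Anal. Appl.*, vol. 14, 2008.

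[3] Y. C. Eldar and H. Rauhut, "Average case analysis of multichannel sparse recovery using convex relaxation," *IEEE Trans. Inform. Theory*, vol. 56, 2010.

[4] M. E. Davies and Y. C. Eldar, "Rank awareness in joint sparse recovery," *IEEE Trans. Inform. Theory*, vol. 58, 2012.

[5] K. Lee, Y. Bresler, and M. Junge, "Subspace methods for joint sparse recovery," *IEEE Trans. Inform. Theory*, vol. 58, 2012.

[6] J. A. Tropp and A. C. Gilbert, "Signal recovery from random measurements via Orthogonal Matching Pursuit," *IEEE Trans. Inform. Theory*, vol. 53, 2007.

[7] A. M. Tulino, G. Caire, S. Shamai, and S. Verdú, "Capacity of channels with frequency-selective and time-selective fading," *IEEE Trans. Inform. Theory*, vol. 56, 2010.

[8] B. Farrell, "Limiting empirical singular value distribution of restrictions of discrete Fourier transform matrices," *J. Fourier Anal. Appl.*, vol. 17, 2011.

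[9] J. A. Tropp, "The random paving property for uniformly bounded matrices," *Studia Math.*, vol. 185, 2008. Theorem numbering follows arXiv:math/0612070.

[10] C. A. McCarthy, "$c_p$," *Israel J. Math.*, vol. 5, 1967.

[11] J. A. Tropp, "On the linear independence of spikes and sines," *J. Fourier Anal. Appl.*, vol. 14, 2008.

[12] C. Bordenave, D. Chafaï, and D. García-Zelada, "Convergence of the spectral radius of a random matrix through its characteristic polynomial," *Probab. Theory Related Fields*, vol. 182, 2022.

[13] P. R. Halmos, "Two subspaces," *Trans. Amer. Math. Soc.*, vol. 144, 1969.
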